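\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\R}{\mathbf{R}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dx}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\argmax}{arg\,max}

\begin{document}

\title{The time of the peak is an optimal low-frequency instrument}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

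\begin{abstract}
The mixed-frequency IV regression uses a low-frequency instrument to recover the slope function of a high-frequency regressor. We determine how much accuracy this costs and which instrument is best. The instrument is a summary of a latent Gaussian process, such as the intraday temperature, that enters an unknown linear first stage. We show that two numbers, the average of the process and the \emph{time of its peak}, identify everything that the entire path identifies. For rough stationary processes with an arbitrary Lipschitz trend, a Tikhonov estimator based on these two numbers has mean-integrated squared error $O(T^{-2p/(2p+2a+2)})$. Here $p$ is the smoothness of the slope and $a$ is the degree of ill-posedness when the path is observed. No fixed finite-dimensional summary recorded to $O(\log T)$ digits yields a faster rate. The minimax rate with the entire path is $T^{-2p/(2p+2a+1)}$, so the price of a low-frequency instrument is exactly half a degree of ill-posedness. Averages alone do not identify the slope, and they yield at best logarithmic rates under any nonlinear instantaneous first stage.
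\end{abstract}

\noindent{\footnotesize\textbf{Keywords}: mixed-frequency IV regression, optimal instruments, linear completeness, minimax rates, Tikhonov regularization, argmax of a Gaussian process.\\
\textbf{JEL Classifications}: C14, C22, C26}

\section{Introduction}
Prices and trades are now recorded almost continuously. The outside forces that move them are often known only through a few numbers per day. \cite{babii2020} observed that this mismatch need not prevent structural analysis. In the regression of a daily outcome on an endogenous intraday curve, one daily instrument generates a continuum of moment conditions, and these can identify the whole slope function. His application instruments intraday electricity prices with the average daily temperature.

That theory rests on a completeness condition and a source condition, both stated in terms of the chosen instrument. It therefore leaves three questions unanswered. When is a low-frequency instrument complete? How much is lost relative to an instrument observed at the high frequency? Which low-frequency instrument loses the least?

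We answer these questions in a model where the instrument is a summary of an unobserved exogenous Gaussian process $\xi$, whose effect on the regressor is linear but otherwise unknown. The answer to the last question is to record \emph{when} the process peaks. Let $T$ be the number of days, let $p$ be the Sobolev smoothness of the slope, and let $a$ be the degree of ill-posedness when $\xi$ is observed. Our results on the mean-integrated squared error are as follows.
\begin{center}
\begin{tabular}{ll}
\toprule
Observed instrument & Rate\\
\midrule
Entire path & $T^{-2p/(2p+2a+1)}$ is minimax\\
Average and time of the peak & $T^{-2p/(2p+2a+2)}$ is attained\\
Any fixed $q$ statistics, to $O(\log T)$ digits & $T^{-2p/(2p+2a+2)}$ cannot be improved\\
Any $q$ weighted averages & the slope is not identified\\
\bottomrule
\end{tabular}
\end{center}
For an Ornstein--Uhlenbeck process and $p=2$, the entire path gives $T^{-4/7}$ and two numbers per day give $T^{-1/2}$. A nonlinear instantaneous first stage may restore identification by averages, but we show that the rate is then no better than $(\log T)^{-2pq}$.

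The time of the peak works because it reacts to the process at every time scale. Roughly speaking, its first binary digit compares the morning with the afternoon, and each further digit makes a similar comparison at the next finer scale. We prove that a fixed amount of information is obtained at every scale. An entropy bound shows that no finite-dimensional statistic can deliver more on average over scales.

\paragraph{Contribution and related literature.} The paper relates to three bodies of work. The first is the functional IV regression; see \cite{florens2015}, \cite{benatia2017}, and \cite{seong2021} for functional instruments, and \cite{babii2020} for low-frequency instruments. These papers take the instrument as given and impose conditions on its operator, as does the minimax theory of \cite{hall2005} and \cite{chen2011}. \cite{babiiflorens} and \cite{seo2026} study what remains possible when identification fails. We instead derive the completeness and the strength of an instrument from primitive conditions, and then optimize over instruments. \cite{babii2020} leaves open the optimal instrument problem, which traditionally concerns the best transformation of a given variable. We optimize over both the variable and its transformation, in the sense of rates.

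The second is estimation under communication constraints. \cite{hadar2019} estimate a Gaussian correlation from the index of the largest of many independent observations. \cite{barnes2020} combine the van Trees inequality with a bound on the Fisher information of a quantized observation, and our lower bound adapts their method. A shift of the exponent like ours appears for distributed regression in \cite{zhu2018}. In that literature the message is designed for the distribution and the budget at hand. Our main finding is that one familiar statistic, which depends on neither the sample size, nor the smoothness, nor the covariance, is rate optimal among all fixed statistics.

The third concerns the maximizer of a Gaussian process. In finite dimensions, the strict convexity of an expected maximum modulo constants is familiar from discrete choice and perturbed optimization; see \cite{hotz1993} and \cite{berthet2020}. Our identification result is an infinite-dimensional version of this idea. Rates require a quantitative version, and this is the main technical contribution: the Hessian of the expected maximum dominates a fractional Sobolev norm. The proof uses no Markov property, self-similarity, or positivity of correlations. Related work includes \cite{samorodnitsky2013} on the location of the supremum of a stationary process, and \cite{molchan1999} and \cite{monch2026} on the maximum of fractional Brownian motion.

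Section~\ref{sec:model} sets up the model and establishes identification. Section~\ref{sec:tikhonov} constructs the estimator and derives its rate. Section~\ref{sec:optimal} proves optimality, and Section~\ref{sec:conclusions} concludes. Proofs are collected in the Appendix.

\section{Mixed-frequency IV regression with a latent instrument}\label{sec:model}
This section describes the model, shows that the time of the peak identifies the slope, and measures its strength as an instrument.

\subsection{The model}
Let $S\subset\R^d$ be a compact set of positive Lebesgue measure. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and the norm of $L_2(S)$. The regression is
\begin{equation*}
Y_t=\int_S\beta(s)Z_t(s)\dx s+U_t,\qquad t=1,\dots,T.
\end{equation*}
The exogenous variation comes from an unobserved process $\xi_t=\{\xi_t(s):s\in S\}$. The data are $(Y_t,Z_t,W_t)_{t=1}^T$, where the \emph{summary} $W_t$ is a measurable function of $\xi_t$. The sequence $(Y_t,Z_t,\xi_t)$ is strictly stationary, and we drop the index $t$ when possible.

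\begin{assumption}\label{as:model}
(i) $\xi$ is a Gaussian process with continuous paths; (ii) $\E[U|\xi]=0$; (iii) $\E\|Z\|^2<\infty$ and $\E[Z|\xi]=z+A\xi$ for an unknown $z\in L_2(S)$ and an unknown bounded linear operator $A$ on $L_2(S)$.
\end{assumption}

Neither $Z$ nor $U$ has to be Gaussian, and both may be conditionally heteroskedastic. The summary that we propose is
\begin{equation}\label{eq:peak}
W^\star=(\bar\xi,\tau),\qquad \bar\xi=\frac1{|S|}\int_S\xi(s)\dx s,\qquad \tau\in\argmax_{s\in S}\xi(s),
\end{equation}
where any ties are broken by a measurable rule.

\begin{example}[Intraday temperature]\label{ex:temperature}
Let $S=[0,1]$ be a day, let $Z$ be the log price of electricity, and let $\xi$ be the temperature. Then $W^\star$ consists of the average temperature and the time of the daily high. A first stage with a time-varying impact and a distributed lag is
\begin{equation*}
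(A\xi)(s)=a_0(s)\xi(s)+\int_0^sa_1(s,u)\xi(u)\dx u.
\end{equation*}
\end{example}

\begin{example}[Spatial shocks]
Let $S\subset\R^2$ be a region and let $\xi$ be a field of weather shocks. Then $W^\star$ consists of the regional average and the location of the largest shock.
\end{example}

\subsection{Identification}
Two slopes satisfy the same restriction $\E[Y-\langle\beta,Z\rangle|W]=0$ only if their difference belongs to
\begin{equation*}
\mathcal N(W)=\{b\in L_2(S):\ \E[\langle b,Z\rangle|W]=0\}.
\end{equation*}
The linear completeness condition of \cite{babii2020} is $\mathcal N(W)=\{0\}$. If $W$ consists of $q$ averages or point values of $\xi$, then $\E[Z|W]$ is affine in $W$. In that case $\mathcal N(W)$ has codimension at most $q+1$ and completeness fails. With the time of the peak, nothing is lost.

\begin{theorem}\label{thm:identification}
Under Assumption~\ref{as:model}, $\mathcal N(W^\star)=\mathcal N(\xi)$. In particular, if $A^*$ and the covariance operator of $\xi$ are injective, then $Z$ is linearly complete for $W^\star$.
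\end{theorem}

The proof is a revealed preference argument. Adding a larger multiple of a function $\psi$ to the path can only move the peak to a point where $\psi$ is at least as large.

\subsection{Strength of identification}
From now on $S=[0,1]$. For $r\ge0$, let $\|\cdot\|_r$ be the norm of the Sobolev space $H^r(S)$, with no boundary conditions.

\begin{assumption}\label{as:process}
$\xi=\mu+X$ on $S$, where $\mu$ is a Lipschitz function and $X$ is a centered stationary Gaussian process on $\R$. For some $\kappa\in(0,1)$ and $a=\kappa+1/2$, the spectral density $f$ of $X$ satisfies
\begin{equation*}
0<\inf_{\omega\in\R}(1+\omega^2)^{a}f(\omega)\le\sup_{\omega\in\R}(1+\omega^2)^{a}f(\omega)<\infty.
\end{equation*}
\end{assumption}

The function $\mu$ is the diurnal cycle and $\kappa$ is the roughness index of the paths. The assumption covers the Ornstein--Uhlenbeck process, for which $\kappa=1/2$, and every Mat\'ern process of index below one. The maximizer $\tau$ is then almost surely unique; see \citet[Lemma 2.6]{kim1990}.

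\begin{theorem}\label{thm:strength}
Under Assumption~\ref{as:process}, there is $c>0$ with the following property. Let $v\in L_2(S)$, $V=\langle v,X\rangle$, $\psi(s)=\E[VX(s)]$, and $\bar\psi=\int_S\psi$. Then
\begin{equation*}
\E[V\psi(\tau)]\ge c\,\|\psi-\bar\psi\|_{\kappa/2}^2.
\end{equation*}
\end{theorem}

To interpret the bound, think of $\psi$ as a wave of unit amplitude and frequency $N$. The standard deviation of $V$ is then of order $N^a$, and its covariance with $\psi(\tau)$ is at least of order $N^\kappa$. Their correlation is therefore at least of order $N^{-1/2}$, whatever the value of $\kappa$. This is the source of the extra half degree of ill-posedness.

\section{Tikhonov regularization}\label{sec:tikhonov}
We now turn Theorem~\ref{thm:strength} into an estimator. It requires no knowledge of $A$, $z$, $\mu$, or $f$ beyond the index $\kappa$.

\subsection{Estimator}
For $N\ge1$, define the instrument function
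\begin{equation}\label{eq:Psi}
\Psi(W^\star)=\big(1,\ \bar\xi,\ \Psi_N(\cdot,\tau)\big)\in\R^2\times L_2(\R),\qquad
\Psi_N(u,\tau)=\frac{\cos(Nu\tau)+\sin(Nu\tau)}{|u|^{\kappa/2}(1+|u|)}.
\end{equation}
The norm of $\Psi_N(\cdot,\tau)$ is a finite constant that depends only on $\kappa$. The slope solves $K\beta=r$, where $Kb=\E[\langle b,Z\rangle\Psi(W^\star)]$ and $r=\E[Y\Psi(W^\star)]$. The sample counterparts are
\begin{equation*}
\hat Kb=\frac1T\sum_{t=1}^T\langle b,Z_t\rangle\Psi(W_t^\star),\qquad \hat r=\frac1T\sum_{t=1}^TY_t\Psi(W_t^\star).
\end{equation*}
We use a Sobolev penalty with $\alpha=1/T$:
\begin{equation}\label{eq:estimator}
\tilde\beta=\argmin_{b\in H^p(S)}\Big\{\|\hat Kb-\hat r\|^2+\alpha\|b\|_p^2\Big\}=(\alpha I+\hat K^*\hat K)^{-1}\hat K^*\hat r,
\end{equation}
where the adjoint is taken in $H^p(S)$. The estimator $\hat\beta$ is the $L_2$ projection of $\tilde\beta$ on the ball $\{\|b\|\le R\}$, with $R$ as in Assumption~\ref{as:regularity} below. The projection serves only to control the expected loss. The proof shows that $\tilde\beta$ has the same rate in probability.

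\subsection{Statistical properties}
Let $\rho(h)$ be the maximal correlation between $(Y_0,Z_0,\xi_0)$ and $(Y_h,Z_h,\xi_h)$.

\begin{assumption}\label{as:data}
$\E U^4+\E\|Z\|^4\le C_1$ and $\sum_{h\ge1}\rho(h)\le C_1$.
\end{assumption}

\begin{assumption}\label{as:regularity}
(i) $\|\beta\|_p\le R$ for some $p,R>0$. (ii) $A$ restricts to an isomorphism of $H^a(S)$. The norm of $A$ on $L_2(S)$ and the norms of $A$ and $A^{-1}$ on $H^a(S)$ are at most $C_0$.
\end{assumption}

Condition (ii) says that the \emph{latent} instrument is relevant. It holds in Example~\ref{ex:temperature} if $a_0$ and $a_1$ are smooth and $a_0$ does not vanish, because $A$ is then an injective compact perturbation of an isomorphism. None of our assumptions involves the low-frequency instrument or the operator $K$.

\begin{theorem}\label{thm:upper}
Suppose that Assumptions~\ref{as:model}, \ref{as:process}, \ref{as:data}, and \ref{as:regularity} hold, and let $N=T^{1/(2p+2a+2)}$. Then
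\begin{equation*}
\E\|\hat\beta-\beta\|^2\le C\,T^{-\frac{2p}{2p+2a+2}},
\end{equation*}
where $C$ depends only on $p,R,C_0,C_1$, and the law of $\xi$.
\end{theorem}

\subsection{Infill asymptotics and rounding}
The regressor is sampled on a grid, and the instrument is recorded with finite precision. The next result gives sufficient conditions for the rate to be unaffected.

\begin{theorem}\label{thm:rounding}
The bound of Theorem~\ref{thm:upper} continues to hold if $\hat\beta$ is computed from $(Y_t,\tilde Z_t,\tilde W_t)$, where $\E\|\tilde Z_t-Z_t\|^4=O(T^{-2})$ uniformly in $t$ and each coordinate of $\tilde W_t$ is within $T^{-2}$ of that of $W_t^\star$.
\end{theorem}

For instance, suppose that $\E|Z(s)-Z(s')|^4\le C|s-s'|^{4\gamma}$ for some $\gamma>0$. Then a step function built from $m\ge T^{1/(2\gamma)}$ equally spaced observations can serve as $\tilde Z_t$.

\section{The optimal low-frequency instrument}\label{sec:optimal}
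This section compares $W^\star$ with all other summaries. Fix a law of $\xi$ satisfying Assumption~\ref{as:process}. Let $\mathcal P$ be the set of data generating processes with this law that satisfy Assumptions~\ref{as:model}, \ref{as:data}, and \ref{as:regularity}. We take $C_0\ge1$, and $C_1$ sufficiently large given the other constants. The minimax risk of a summary $W$ is
\begin{equation*}
\mathcal R_T(W)=\inf_{\hat b}\sup_{\mathcal P}\E\|\hat b-\beta\|^2,
\end{equation*}
where the infimum is over all estimators based on $(Y_t,Z_t,W_t)_{t=1}^T$.

\subsection{The price of a low frequency}
Restricting only the dimension of $W$ would be vacuous, because one real number with infinitely many digits can encode the whole path. We therefore start with discrete summaries and measure their size by the Shannon entropy $\Ent(W)$.

\begin{theorem}\label{thm:frontier}
As $T\to\infty$, we have $\mathcal R_T(\xi)\asymp T^{-2p/(2p+2a+1)}$. Moreover, uniformly in $B\ge\log T$,
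\begin{equation*}
\inf_{W:\ \Ent(W)\le B}\mathcal R_T(W)\asymp(TB)^{-\frac{2p}{2p+2a+2}}+T^{-\frac{2p}{2p+2a+1}}.
\end{equation*}
\end{theorem}

Thus the exponent of Theorem~\ref{thm:upper} can be improved only by recording a polynomially growing number of digits per day. With $O(\log T)$ digits, a summary redesigned for each sample size gains a logarithmic factor and no more.

A low-frequency series is normally a fixed statistic whose definition does not change as the sample grows. For such statistics the logarithmic gain disappears. Fix any $K_0\ge2$. For $W\in\R^q$, define the recorded value coordinatewise by
\begin{equation*}
[W]_T=2^{-k_T}\lfloor2^{k_T}W\rfloor,\qquad k_T=\lceil K_0\log_2T\rceil.
\end{equation*}
The following is our main result.

\begin{theorem}\label{thm:optimal}
For every $q<\infty$ and every summary $W\in\R^q$ with $\E\log(1+|W|)<\infty$,
\begin{equation*}
\limsup_{T\to\infty}\ T^{\frac{2p}{2p+2a+2}}\,\mathcal R_T([W]_T)>0.
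\end{equation*}
For the average and the time of the peak,
\begin{equation*}
\limsup_{T\to\infty}\ T^{\frac{2p}{2p+2a+2}}\,\mathcal R_T([W^\star]_T)<\infty,
\end{equation*}
and this bound is attained by the estimator $\hat\beta$.
\end{theorem}

No continuity is required of the competing summary. It may include extremes, quantiles, degree days, hitting times, or any other measurable functionals. The lower bounds in Theorems~\ref{thm:frontier} and \ref{thm:optimal} hold even if the data are i.i.d., $(Y,Z,\xi)$ is Gaussian, $U$ is independent of $\xi$, and $A$ is any known operator satisfying Assumption~\ref{as:regularity}. The half degree is therefore not a cost of serial dependence or of estimating the first stage.

\subsection{Averages}
Averages can identify the slope if the first stage is nonlinear. The next result shows that instantaneous nonlinearities, such as a U-shaped response to the current temperature, cannot produce a polynomial rate. As in \cite{babii2020}, exogeneity is imposed here only with respect to the observed instrument. This is also the only form of exogeneity used in the proof of Theorem~\ref{thm:upper}.

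\begin{theorem}\label{thm:averages}
Let $\xi$ satisfy Assumption~\ref{as:process} and let $W=(\langle w_l,\xi\rangle)_{l=1}^q$ with $w_l\in L_2(S)$. Fix any law of $(Z,\xi)$ such that $\E\|Z\|^4<\infty$ and $\E[Z(s)|\xi]=g(s,\xi(s))$ for a measurable $g$. For i.i.d.\ data and all sufficiently large $C_1$ and $T$,
\begin{equation*}
\inf_{\hat b}\sup\E\|\hat b-\beta\|^2\ge c(\log T)^{-2pq},
\end{equation*}
where $c>0$ and the supremum is over $\|\beta\|_p\le R$ and errors with $\E[U|W]=0$ and $\E U^4\le C_1$.
\end{theorem}

\section{Conclusions}\label{sec:conclusions}
A low-frequency instrument can recover a high-frequency slope at a polynomial rate, but the choice of the instrument is decisive. The average and the time of the peak identify as much as the whole latent path and raise the degree of ill-posedness by one half. No fixed finite-dimensional summary recorded to polynomial precision does better.

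The positive results require a Gaussian latent process and a linear first stage, and the tuning of the estimator uses $p$ and $\kappa$. Optimality refers to rates and not to constants. Adaptation, and the strength of the time of the peak under nonlinear first stages, remain open.

\appendix
\numberwithin{equation}{section}
\bigskip
\begin{center}{\LARGE\textbf{APPENDIX}}\end{center}

\section{Proofs}
\paragraph{Notation:} The positive constants $c$ and $C$ may change from line to line. They never depend on $T$, on $N$, or on the grids used below. A subscript indicates dependence on an additional parameter. Inequalities between vectors are coordinatewise. The space $H^r(S)$ consists of restrictions of functions in $H^r(\R)$ and carries the quotient norm. We fix an extension operator that is bounded from $H^r(S)$ to $H^r(\R)$ for all $0\le r\le\max\{p,3\}$. The dual norm
\begin{equation*}
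\|b\|_{-a}=\sup\{\langle b,h\rangle:\ \|h\|_a\le1\}
\end{equation*}
equals the $H^{-a}(\R)$ norm of the extension of $b$ by zero.

\subsection{Identification}
\begin{proof}[Proof of Theorem~\ref{thm:identification}]
Iterated expectations give $\mathcal N(\xi)\subset\mathcal N(W^\star)$. Let $b\in\mathcal N(W^\star)$. Then $\E\langle b,Z\rangle=0$, so
\begin{equation*}
V:=\E[\langle b,Z\rangle|\xi]=\langle A^*b,\xi-\E\xi\rangle,\qquad \E[V|W^\star]=0.
\end{equation*}
Suppose that $V\ne0$, and rescale $b$ so that $\Var V=1$. The function $\psi(s)=\E[V\xi(s)]$ is continuous, and $\xi^\circ=\xi-V\psi$ is independent of $V$.

Fix $\xi^\circ$ and let $\tau_x$ be the selected maximizer of $\xi^\circ+x\psi$. Adding the optimality inequalities for $\tau_x$ and $\tau_y$ gives $(x-y)(\psi(\tau_x)-\psi(\tau_y))\ge0$. Thus $x\mapsto\psi(\tau_x)$ is nondecreasing. Since $\xi^\circ$ is bounded, its limits at $-\infty$ and $+\infty$ are $\min\psi$ and $\max\psi$. If $\psi$ is not constant, it follows that $\E[V\psi(\tau)|\xi^\circ]>0$ almost surely, which contradicts $\E[V|W^\star]=0$.

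So $\psi$ is constant, and its value is $\E[V\bar\xi]=0$. Then $\Var V=\langle A^*b,\psi\rangle=0$, again a contradiction. Hence $V=0$ and $b\in\mathcal N(\xi)$. Under the two injectivity conditions, $V=0$ implies $b=0$.
\end{proof}

\subsection{Strength of identification}
We write $\E[V\psi(\tau)]$ on a grid as a weighted sum of squared increments of $\psi$. The weights are the intensities of ties for the maximum. Lemmas~\ref{lem:orthant} and \ref{lem:ties} bound these intensities uniformly over grids, and Lemma~\ref{lem:coercive} converts the bounds into a Sobolev inequality.

Let $D\sim N(g,\Gamma)$ be indexed by a finite set $G$, with $\Gamma$ nonsingular. Write $\Pb_+$ and $\E_+$ for conditioning on $\{D\ge0\}$, and put
\begin{equation*}
\Lambda(h)=\log\Pb(D+h\ge0),\qquad \pi=\nabla\Lambda(0)\ge0,\qquad M=\E_+D.
\end{equation*}
Differentiating either the Gaussian density or the limits of integration gives the formulas of \cite{tallis1961}:
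\begin{equation}\label{eq:tallis}
M=g+\Gamma\pi,\qquad \pi(u)\Pb(D\ge0)=\varphi_{D(u)}(0)\,\Pb(D\ge0\,|\,D(u)=0),
\end{equation}
where $\varphi_{D(u)}$ is the density of $D(u)$. We use two published results. First, $\Lambda$ is concave \citep{prekopa1973}. Second, a Gaussian measure reweighted by a log-concave function is, after centering, dominated in the convex order by the centered Gaussian measure \citep[Theorem 1.1]{harge2004}. In our notation,
\begin{equation}\label{eq:harge}
\E_+F(D-M)\le\E F(D-g)\qquad\text{for every convex }F.
\end{equation}

\begin{lemma}\label{lem:orthant}
Let $G$ be partitioned into possibly empty sets $G_i$, $i\in\Z$. Suppose that for some $L,\delta>0$ and all $i,j$:
\begin{enumerate}
\item[(a)] $\E\max_{u\in G_i}|D(u)|\le L$;
\item[(b)] $|\Gamma(u,u')|\le L2^{-\delta|i-j|}$ for $u\in G_i$ and $u'\in G_j$;
\item[(c)] there is a random variable $V_i$ with $\Var V_i\le L$ and $\Cov(V_i,D)\ge\one_{G_i}$.
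\end{enumerate}
Then $\max_i\sum_{u\in G_i}\pi(u)\le C$ and $\max_uM(u)\le C$, where $C$ depends only on $L$ and $\delta$.
\end{lemma}

\begin{proof}
Put $x_i=\sum_{u\in G_i}\pi(u)$. By (a), $|g(u)|\le L$ for all $u$. By (a) and \eqref{eq:harge}, $\E_+\max_{G_i}|D-M|\le2L$. Let $h=(M-4L)_+\one_{G_i}$. Markov's inequality gives $\Pb_+(D\ge h)\ge1/2$. Since $h\ge0$ and $\Lambda$ is concave,
\begin{equation*}
-\log2\le\Lambda(-h)-\Lambda(0)\le-\pi^\top h.
\end{equation*}
On $G_i$ we have $\Gamma\pi=M-g\le h+5L$. Therefore
\begin{equation}\label{eq:shell}
\sum_{u\in G_i}\pi(u)(\Gamma\pi)(u)\le\log2+5Lx_i.
\end{equation}

Let $x=x_k$ be the largest of the $x_i$. For an integer $n\ge1$, put $w_i=(1-|i-k|/n)_+$, and let $w(u)=w_i$ on $G_i$. By the symmetry of $\Gamma$,
\begin{equation*}
\sum_uw(u)^2\pi(u)(\Gamma\pi)(u)=(w\pi)^\top\Gamma(w\pi)+\frac12\sum_{u,u'}(w(u)-w(u'))^2\pi(u)\pi(u')\Gamma(u,u'),
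\end{equation*}
where $w\pi$ is the coordinatewise product. By \eqref{eq:shell}, the left side is at most $2n(\log2+5Lx)$. By (c), $\Cov(V_k,(w\pi)^\top D)\ge x$, so the Cauchy--Schwarz inequality gives $(w\pi)^\top\Gamma(w\pi)\ge x^2/L$. By (b), the last term is bounded in absolute value by
\begin{equation*}
\frac{Lx^2}2\sum_{l\in\Z}2^{-\delta|l|}\sum_i(w_{i+l}-w_i)^2\le\frac{Lx^2}n\sum_{l\in\Z}l^22^{-\delta|l|}.
\end{equation*}
Choose $n=n(L,\delta)$ so that this is at most $x^2/(2L)$. Then $x^2/(2L)\le2n(\log2+5Lx)$, whence $x\le C$. The bound on $M=g+\Gamma\pi$ now follows from (b).
\end{proof}

We next record three consequences of Assumption~\ref{as:process}, valid for $0<r\le r'\le4$. First, an increment of $X$ over an interval of length $r$ has variance of exact order $r^{2\kappa}$. Dudley's entropy bound then gives
\begin{equation}\label{eq:dudley}
\E\sup_{|u-s|\le r}|X(u)-X(s)|\le Cr^\kappa.
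\end{equation}

Second, fix $0<\delta<\min\{\kappa,1-\kappa\}$. Let $\Delta$ and $\Delta'$ be increments over any intervals of lengths $r$ and $r'$. Using $\min\{1,r|\omega|\}\le(r|\omega|)^{\kappa+\delta}$, we get
\begin{equation}\label{eq:cov}
|\Cov(\Delta,\Delta')|\le C\int\frac{\min\{1,r|\omega|\}\min\{1,r'|\omega|\}}{|\omega|^{1+2\kappa}}\dx\omega\le C(rr')^\kappa(r/r')^\delta.
\end{equation}

Third, the Cameron--Martin space of $X$ is $H^a(\R)$ with an equivalent norm. So for each $h\in H^a(\R)$ there is a centered variable $V_h$, jointly Gaussian with $X$, such that $\E[V_hX(s)]=h(s)$ and $\Var V_h\le C\|h\|^2_{H^a(\R)}$. Call a smooth $h\ge0$ a \emph{bump of scale $r$} if $h\le Cr^\kappa$, $|h''|\le Cr^{\kappa-2}$, and its support has measure at most $Cr$. Its $L_2$ norm is $O(r^a)$ and its $H^2$ norm is $O(r^{a-2})$. By interpolation,
\begin{equation}\label{eq:bump}
\Var V_h\le C\qquad\text{for a bump of any scale }r\le4.
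\end{equation}

For a finite set $G\subset S$, let $\tau_G$ be the maximizer of $\xi$ over $G$. For distinct $s,t\in G$, define the symmetric tie intensity
\begin{equation*}
J_G(s,t)=\varphi_{\xi(s)-\xi(t)}(0)\ \Pb\Big(\xi(s)=\max_G\xi\ \Big|\ \xi(s)=\xi(t)\Big).
\end{equation*}
Define $\tau_G^0$ and $J_G^0$ in the same way for $X$ and any finite $G\subset\R$. All finite-dimensional laws of $X$ are nonsingular because $f>0$.

\begin{lemma}\label{lem:ties}
Let $G$ be a finite set of diameter at most $4$, and let $s\in G$.
\begin{enumerate}
\item[(i)] For every $r>0$, $\sum_{t:|t-s|\ge r}J_G^0(s,t)\le Cr^{-\kappa}\Pb(\tau_G^0=s)$.
\item[(ii)] If $t_0\in G$, $r=|t_0-s|>0$, and $\epsilon\in(0,1)$, then
\begin{equation*}
\sum_{t:|t-t_0|\le\epsilon r}J_G^0(s,t)\ge c_\epsilon r^{-\kappa}\Pb(\tau_G^0=s).
\end{equation*}
\item[(iii)] If $G\subset S$, then $J_G(s,t)\ge cJ_G^0(s,t)$ for all $t\in G\setminus\{s\}$.
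\end{enumerate}
\end{lemma}

\begin{proof}
Let $P\subset G$ have one or two points. Partition $G\setminus P$ into the shells
\begin{equation*}
G_i=\{u\in G:\ 2^{-i-1}<\mathrm{dist}(u,P)\le2^{-i}\},\qquad i\ge-2.
\end{equation*}
Let $\chi:\R\to[0,1]$ be smooth, equal to one on $[-1,1]$, and zero outside $(-2,2)$. Then
\begin{equation*}
h_i(u)=2^{-i\kappa}\Big(\sum_{x\in P}\chi(2^i(u-x))\Big)\prod_{x\in P}\big(1-\chi(2^{i+2}(u-x))\big)
\end{equation*}
is a bump of scale $2^{-i}$. It vanishes on $P$ and is at least $2^{-i\kappa}$ on $G_i$.

\emph{(i)} Take $P=\{s\}$ and $D(u)=X(s)-X(u)$. By \eqref{eq:tallis}, $J_G^0(s,u)=\pi(u)\Pb(\tau_G^0=s)$. The rescaled vector equal to $2^{i\kappa}D(u)$ on $G_i$ satisfies the conditions of Lemma~\ref{lem:orthant} with $V_i=-V_{h_i}$, by \eqref{eq:dudley}--\eqref{eq:bump}. Undoing the scaling gives
\begin{equation}\label{eq:gap}
\sum_{u\in G_i}\pi(u)\le C2^{i\kappa},\qquad \E_+D(u)\le C_2|u-s|^\kappa
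\end{equation}
for some constant $C_2$. Summing the first bound over $2^{-i}\ge r$ proves (i).

\emph{(ii)} Keep the unscaled vector $D$ from (i). Let $h$ be a bump of scale $r$, with constants depending on $\epsilon$, that is supported in $[t_0-\epsilon r,t_0+\epsilon r]$ and has $\max h=h(t_0)=2C_2r^\kappa$. Identify $h$ with its restriction to $G\setminus\{s\}$. Since $h(s)=0$, we have $\eta:=h^\top\Gamma^{-1}D=-\E[V_h|D]$. Hence $\sigma^2:=\Var\eta\le C_\epsilon$.

Let $E=\{y\ge0:\ y(t_0)<h(t_0)\}$. By \eqref{eq:gap} and Markov's inequality, $\Pb_+(D\in E)\ge1/2$. Under $\Pb_+$, the variable $\eta$ has mean $h^\top\pi\ge0$ by \eqref{eq:tallis} and variance at most $\sigma^2$ by \eqref{eq:harge}. So $\Pb_+(\eta\ge-2\sigma)\ge3/4$. The Gaussian shift formula now gives
\begin{equation*}
\Pb(D+h\in E)=\E\big[\one_E(D)e^{\eta-\sigma^2/2}\big]\ge\tfrac14e^{-2\sigma-\sigma^2/2}\,\Pb(D\ge0).
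\end{equation*}
On the event $\{D+h\in E\}$ we have $D(t_0)<0$. This event and $\{D\ge0\}$ are therefore disjoint subsets of $\{D+h\ge0\}$. By concavity,
\begin{equation*}
2C_2r^\kappa\sum_{t:|t-t_0|\le\epsilon r}\pi(t)\ge\pi^\top h\ge\Lambda(h)-\Lambda(0)\ge\log\big(1+\tfrac14e^{-2\sigma-\sigma^2/2}\big)\ge c_\epsilon.
\end{equation*}

\emph{(iii)} Take $P=\{s,t\}$ and choose $k$ with $2^{-k-1}<|s-t|\le2^{-k}$. Put $\Delta=X(s)-X(t)$ and $\sigma^2=\Var\Delta\asymp2^{-2k\kappa}$. The tie $\xi(s)=\xi(t)$ is the condition $\Delta=y$, where $y=\mu(t)-\mu(s)$. Since $\mu$ is Lipschitz, $|y|\le C\sigma$, and so $\varphi_\Delta(y)\ge c\varphi_\Delta(0)$. This settles the case $G=P$.

Otherwise, for $u\in G_i$ let $u^*$ be a nearest point of $P$, and define
\begin{gather*}
\lambda(u)=\sigma^{-2}\Cov(X(u^*)-X(u),\Delta),\\
D^0(u)=2^{i\kappa}\big(X(u^*)-X(u)-\lambda(u)\Delta\big),\qquad g(u)=2^{i\kappa}\big(\mu(u^*)-\mu(u)+\lambda(u)y\big).
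\end{gather*}
The vector $D^0$ is nonsingular and independent of $\Delta$. Thus
\begin{equation*}
J_G(s,t)=\varphi_\Delta(y)\Pb(D^0+g\ge0),\qquad J_G^0(s,t)=\varphi_\Delta(0)\Pb(D^0\ge0).
\end{equation*}
By \eqref{eq:cov}, $2^{i\kappa}\sigma|\lambda(u)|\le C2^{-\delta|i-k|}$ on $G_i$. Only shells with $i\ge0$ occur, so
\begin{equation}\label{eq:drift}
\sum_i\max_{G_i}|g|\le C\sum_{i\ge0}\big(2^{-i(1-\kappa)}+2^{-\delta|i-k|}\big)\le C.
\end{equation}

We apply Lemma~\ref{lem:orthant} to $D=D^0+g$. Condition (a) follows from \eqref{eq:dudley} and the bounds on $\lambda$ and $g$. For (b), removing the projection on $\Delta$ changes a covariance between $G_i$ and $G_j$ by at most $C2^{-\delta|i-k|}2^{-\delta|j-k|}\le C2^{-\delta|i-j|}$. Condition (c) holds with $V_i=-V_{h_i}$, which is uncorrelated with $X(s)$ and $X(t)$. The lemma, concavity, and \eqref{eq:drift} give
\begin{equation*}
\log\frac{\Pb(D^0\ge0)}{\Pb(D^0+g\ge0)}=\Lambda(-g)-\Lambda(0)\le-\pi^\top g\le C.\qedhere
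\end{equation*}
\end{proof}

The second step of the next proof is an absorption argument of the kind used for fractional Hardy inequalities by \cite{dyda2004}.

\begin{lemma}\label{lem:coercive}
Let $\nu$ be a measure on $(0,1]$ such that, for all $\epsilon\in(0,1]$,
\begin{equation}\label{eq:nu}
\nu([x,1])\le Cx^{-\kappa},\qquad \nu([x,(1+\epsilon)x])\ge c_\epsilon x^{-\kappa},
\end{equation}
whenever the interval in question is contained in $(0,1]$. For a continuous $\psi$ on $S$, put
\begin{equation*}
\Omega(u)=\int_0^{1-u}(\psi(s+u)-\psi(s))^2\dx s,\qquad \mathcal E=\int\Omega\,\dx\nu.
\end{equation*}
Then $\|\psi-\bar\psi\|_{\kappa/2}^2\le C\mathcal E$.
\end{lemma}

\begin{proof}
We may assume that $\bar\psi=0$ and $\mathcal E<\infty$. Let $\psi_0$ be the extension of $\psi$ by zero, and let $Q=\|\psi_0\|^2_{H^{\kappa/2}(\R)}$. It suffices to prove that $Q\le C\mathcal E$.

\emph{Step 1.} For $u\in(0,1]$,
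\begin{equation*}
\int_\R(\psi_0(s+u)-\psi_0(s))^2\dx s=\Omega(u)+\int_0^u\psi^2+\int_{1-u}^1\psi^2.
\end{equation*}
For $|\omega|\ge2$, restricting to $u\in[1/|\omega|,2/|\omega|]$ shows that $\int|e^{\ii\omega u}-1|^2\nu(\dx u)\ge c|\omega|^\kappa$. Integrate the display against $\nu$, and use Plancherel's identity and the upper bound in \eqref{eq:nu}. The frequencies $|\omega|<2$ contribute at most $C\|\psi\|^2$ to $Q$, so
\begin{equation}\label{eq:step1}
Q\le C\mathcal E+C\int_0^1\psi(s)^2\big(s^{-\kappa}+(1-s)^{-\kappa}\big)\dx s.
\end{equation}

\emph{Step 2.} Let $F(r)=\int_0^r\psi^2$ and $\mathcal A=\int_0^1F(r)r^{-1-\kappa}\dx r$. This integral is finite because $\psi$ is bounded and $\kappa<1$. Fix an integer $k$ and let $r\le1/(k+2)$. For $1\le l\le k$ and $u\in[lr,(l+1)r]$,
\begin{equation*}
F(r)\le2\Omega(u)+2\int_{lr}^{(l+2)r}\psi^2.
\end{equation*}
Each interval $[lr,(l+1)r]$ has $\nu$-measure at least $c_kr^{-\kappa}$. Averaging over $u$ with respect to $\nu$, and then over $l$, gives
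\begin{equation*}
F(r)\le C_kr^\kappa\int_{[r,(k+1)r]}\Omega\,\dx\nu+\frac4kF((k+2)r).
\end{equation*}
Integrate against $r^{-1-\kappa}\dx r$, and use $F\le\|\psi\|^2$ for $r>1/(k+2)$. This yields
\begin{equation*}
\mathcal A\le C_k(\mathcal E+\|\psi\|^2)+4k^{-1}(k+2)^\kappa\mathcal A.
\end{equation*}
For large $k$ the last coefficient is below $1/2$, so $\mathcal A\le C(\mathcal E+\|\psi\|^2)$. By Fubini's theorem, $\int_0^1\psi(s)^2s^{-\kappa}\dx s=\kappa\mathcal A+\|\psi\|^2$. The same argument applies at the other endpoint, and \eqref{eq:step1} becomes
\begin{equation}\label{eq:step2}
Q\le C(\mathcal E+\|\psi\|^2)<\infty.
\end{equation}

\emph{Step 3.} Since $\bar\psi=0$, we have $\|\psi\|^2=\int_0^1\Omega(u)\dx u$. Plancherel's identity gives $\Omega(u)\le Cu^\kappa Q$. The triangle inequality gives $\Omega(u)\le2\Omega(u')+2\Omega(u-u')$ for $u'\le u$. Fix $\epsilon\in(0,1/2)$. For $u\ge2\epsilon$, average over $u'\in[u-\epsilon,u]$, an interval of $\nu$-measure at least $c_\epsilon$. We obtain
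\begin{equation*}
\Omega(u)\le C_\epsilon\mathcal E+C\epsilon^\kappa Q.
\end{equation*}
This also holds for $u<2\epsilon$, so $\|\psi\|^2$ obeys the same bound. Insert it in \eqref{eq:step2} and choose $\epsilon$ small.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:strength}]
Let $G=n^{-1}\Z\cap[0,1]$. For $s\in G$, put $D(u)=\xi(s)-\xi(u)$, $u\in G\setminus\{s\}$. Gaussian regression gives $\E[V|D]=\Cov(V,D)^\top\Gamma^{-1}(D-g)$. By \eqref{eq:tallis},
\begin{equation*}
\E[V\one\{\tau_G=s\}]=\sum_{t\ne s}(\psi(s)-\psi(t))J_G(s,t).
\end{equation*}
Multiply by $\psi(s)$ and sum over $s$. The symmetry of $J_G$ and Lemma~\ref{lem:ties}(iii) give
\begin{equation}\label{eq:form}
\E[V\psi(\tau_G)]=\sum_{s<t}(\psi(s)-\psi(t))^2J_G(s,t)\ge c\sum_{s<t}(\psi(s)-\psi(t))^2J_G^0(s,t).
\end{equation}

We now bound $J_G^0$ below by a translation invariant kernel. Let $G'=n^{-1}\Z\cap[-2,2]$ and define a measure on $n^{-1}\Z\cap(0,1]$ by
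\begin{equation*}
\nu_n(\{u\})=\sum_{w\in G',\,|w|\le1}J^0_{G'}(w,w+u).
\end{equation*}
For each such $w$ and each $s\in G$, the set $G'+s-w$ contains $G$. Enlarging the set can only lower a tie intensity. By stationarity, $J_G^0(s,s+u)\ge J_{G'}^0(w,w+u)$. Averaging over $w$ gives $J_G^0(s,s+u)\ge\nu_n(\{u\})/(2n+1)$. Hence \eqref{eq:form} implies
\begin{equation}\label{eq:grid}
\E[V\psi(\tau_G)]\ge c\int\Omega_n\,\dx\nu_n,\qquad \Omega_n(u)=\frac1n\sum_{s\in G,\,s+u\le1}(\psi(s+u)-\psi(s))^2.
\end{equation}

Lemma~\ref{lem:ties}(i) gives $\nu_n([x,1])\le Cx^{-\kappa}$. Along a subsequence, $\nu_n$ therefore converges vaguely on $(0,1]$ to a measure $\nu$ with the same upper bound.

For the lower bound, fix $\epsilon\in(0,1]$ and $[x,(1+\epsilon)x]\subset(0,1]$. Let $u_n$ be a lattice point nearest to the midpoint. For large $n$, the interval contains $[(1-\epsilon/8)u_n,(1+\epsilon/8)u_n]$. Lemma~\ref{lem:ties}(ii), applied to $G'$ with $s=w$ and $t_0=w+u_n$, gives
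\begin{equation*}
\nu_n([x,(1+\epsilon)x])\ge c_\epsilon x^{-\kappa}\Pb(|\tau^0_{G'}|\le1)\ge c_\epsilon x^{-\kappa}\,\Pb\Big(X(0)>\sup_{1\le|u|\le2}X(u)\Big).
\end{equation*}
The last probability is positive. Indeed, it is positive after adding to $X$ a large smooth function supported in $(-1,1)$, and this shift preserves null sets by the Cameron--Martin theorem. Lower bounds on compact sets pass to vague limits, so $\nu$ satisfies \eqref{eq:nu}.

Finally, $\Omega_n\to\Omega$ uniformly, and $\tau_G\to\tau$ almost surely because the maximizer is unique. Passing to the limit in \eqref{eq:grid} gives $\E[V\psi(\tau)]\ge c\int\Omega\,\dx\nu$. Lemma~\ref{lem:coercive} completes the proof.
\end{proof}

\subsection{Upper bounds}
For $b\in L_2(S)$, put $v=A^*b$, $V=\langle v,X\rangle$, and $\psi(s)=\E[VX(s)]$. Then $\E[\langle b,Z\rangle|\xi]=\E\langle b,Z\rangle+V$. We will use the bounds
\begin{equation}\label{eq:link}
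\Var V\asymp\|b\|_{-a}^2,\qquad \|b\|_{-a}\le C\|\psi\|_a,\qquad \|\psi\|_{2a}\le C\|v\|\le C\|b\|.
\end{equation}
To verify them, extend $v$ by zero. The Fourier transform of $\psi$ on $\R$ is a constant multiple of $f\hat v$. This gives the third bound and $\Var V\asymp\|v\|_{-a}^2$. Assumption~\ref{as:regularity}(ii) and duality give $\|v\|_{-a}\asymp\|b\|_{-a}$. The second bound follows from $\Var V=\langle v,\psi\rangle\le\|v\|_{-a}\|\psi\|_a$.

We also need, for all $N\ge1$ and $b\in H^p(S)$,
\begin{equation}\label{eq:interpolation}
\|b\|\le C\big(N^a\|b\|_{-a}+N^{-p}\|b\|_p\big).
\end{equation}
Let $b_N$ be obtained by applying the extension operator to $b$, removing the frequencies above $N$, and restricting to $S$. Then $\|b_N\|_a\le CN^a\|b\|$ and $\|b-b_N\|\le CN^{-p}\|b\|_p$. The identity $\|b\|^2=\langle b,b_N\rangle+\langle b,b-b_N\rangle$ gives \eqref{eq:interpolation}.

The next lemma is a version, for an estimated operator, of the conditional stability argument of \cite{cheng2000}.

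\begin{lemma}\label{lem:tikhonov}
Suppose that Assumptions~\ref{as:model}, \ref{as:data}, and \ref{as:regularity}(i) hold. Let $\Psi$ be a function of $\xi$ with values in a separable Hilbert space and $\E\|\Psi\|^4\le C$. Define $K$ and $\hat\beta$ as in Section~\ref{sec:tikhonov} with this $\Psi$. If
\begin{equation}\label{eq:stability}
\|b\|\le C\varrho\,\big(\sqrt T\|Kb\|+\|b\|_p\big)\qquad\text{for all }b\in H^p(S),
\end{equation}
then $\E\|\hat\beta-\beta\|^2\le C\varrho^2$.
\end{lemma}

\begin{proof}
Let $e_1=T\|\hat r-\hat K\beta\|^2$ and $e_2=T\|\hat K-K\|_{\mathrm{HS}}^2$, with the Hilbert--Schmidt norm of operators defined on $L_2(S)$. These are the normalized squared norms of centered sample means of $U_t\Psi_t$ and $Z_t\otimes\Psi_t$. Applying the definition of $\rho(h)$ to each coordinate in an orthonormal basis gives
\begin{equation}\label{eq:noise}
\E e_1+\E e_2\le\Big(1+2\sum_{h\ge1}\rho(h)\Big)\E\big[(U^2+\|Z\|^2)\|\Psi\|^2\big]\le C.
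\end{equation}

Let $b=\tilde\beta-\beta$. Comparing the objective in \eqref{eq:estimator} at $\tilde\beta$ and at $\beta$ gives $T\|\hat Kb\|^2+\|b\|_p^2\le C(e_1+R^2)$. Also, $T\|Kb\|^2\le2T\|\hat Kb\|^2+2e_2\|b\|^2$. By \eqref{eq:stability}, there is a constant $C_3$ such that
\begin{equation*}
\|b\|^2\le C_3\varrho^2\big(e_1+R^2+e_2\|b\|^2\big).
\end{equation*}
On the event $C_3\varrho^2e_2\le1/2$, we get $\|\hat\beta-\beta\|^2\le\|b\|^2\le2C_3\varrho^2(e_1+R^2)$. The complement has probability at most $C\varrho^2$ by Markov's inequality, and $\|\hat\beta-\beta\|\le2R$ always.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The function $\Psi$ in \eqref{eq:Psi} has a bounded fourth moment. By Lemma~\ref{lem:tikhonov} with $\varrho=N^{-p}$, it suffices to show that
\begin{equation}\label{eq:peakstability}
\|b\|\le C\big(N^{a+1}\|Kb\|+N^{-p}\|b\|_p\big),
\end{equation}
because $N^{a+1}=N^{-p}\sqrt T$.

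Put $e=N^{(1-\kappa)/2}\|Kb\|$. The first coordinate of $Kb$ is $\E\langle b,Z\rangle$. Hence $\E[V\Psi]=Kb-(\E\langle b,Z\rangle)\E\Psi$ has norm at most $C\|Kb\|$. Its second coordinate is $\bar\psi$. For its third coordinate, substitute $\omega=Nu$ and note that the cross term between the sine and the cosine is odd in $\omega$. We obtain
\begin{equation*}
|\bar\psi|\le Ce,\qquad \int_\R\frac{|\E[Ve^{\ii\omega\tau}]|^2}{|\omega|^\kappa(1+|\omega|/N)^2}\dx\omega\le Ce^2.
\end{equation*}

Let $\phi\in H^{2a}(\R)$ be the image of $\psi|_S$ under the extension operator. Its Fourier transform is integrable, since $2a>1/2$. Put $x=\|\psi\|_{\kappa/2}$ and $y=N^{\kappa/2-2a}\|b\|$. Fourier inversion and the Cauchy--Schwarz inequality give
\begin{equation*}
\E[V\psi(\tau)]\le Ce\Big(\int|\hat\phi(\omega)|^2|\omega|^\kappa(1+|\omega|/N)^2\dx\omega\Big)^{1/2}\le Ce\,(x+y).
\end{equation*}
The last step uses \eqref{eq:link} and the bound $|\omega|^\kappa(1+|\omega|/N)^2\le4(|\omega|^\kappa+N^{\kappa-4a}|\omega|^{4a})$, which holds because $4a-\kappa\ge2$. Theorem~\ref{thm:strength} now yields $x^2\le Ce(x+y)+Ce^2$. Thus, for every $\epsilon>0$,
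\begin{equation}\label{eq:x}
x\le C_\epsilon e+\epsilon y.
\end{equation}

Let $\theta=a/(2a-\kappa/2)\in(0,1)$. Interpolation and \eqref{eq:link} give
\begin{equation*}
N^a\|b\|_{-a}\le CN^a\|\psi\|_{\kappa/2}^\theta\|\psi\|_{2a}^{1-\theta}\le C\big(N^{2a-\kappa/2}x\big)^\theta\|b\|^{1-\theta}.
\end{equation*}
By \eqref{eq:interpolation} and Young's inequality, $\|b\|\le C(N^{2a-\kappa/2}x+N^{-p}\|b\|_p)$. Insert \eqref{eq:x}, note that $N^{2a-\kappa/2}y=\|b\|$, and choose $\epsilon$ small. Since $N^{2a-\kappa/2}e=N^{a+1}\|Kb\|$, this proves \eqref{eq:peakstability}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rounding}]
Using $\min\{1,x^2\}\le|x|$, we have
\begin{equation*}
\|\Psi_N(\cdot,\tau)-\Psi_N(\cdot,\tau')\|^2\le CN|\tau-\tau'|\int_\R\frac{|u|^{1-\kappa}}{(1+|u|)^2}\dx u\le CN|\tau-\tau'|.
\end{equation*}
As $N\le T$, it follows that $\|\Psi(\tilde W_t)-\Psi(W_t^\star)\|^2\le C/T$. By the triangle and Cauchy--Schwarz inequalities, the changes in $\hat r$ and $\hat K$ have second moments $O(1/T)$. So $\E e_1+\E e_2\le C$ still holds with the same operator $K$. This is the only property of $\hat r$ and $\hat K$ used in the proof of Lemma~\ref{lem:tikhonov}.
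\end{proof}

\subsection{Optimality}
Take a compactly supported orthonormal wavelet basis of $L_2(\R)$ of regularity greater than $\max\{p,a\}$. For each level $i\ge i_0$, let $b_{ij}$, $1\le j\le J_i$, be the wavelets supported in $S$. Here $i_0$ is fixed so that $J_i\asymp2^i$. By the wavelet characterization of Sobolev spaces \citep{meyer1992},
\begin{equation}\label{eq:wavelet}
\Big\|\sum_{i,j}\theta_{ij}b_{ij}\Big\|_r^2\le C\sum_{i,j}2^{2ir}\theta_{ij}^2,\qquad r\in\{-a,p\}.
\end{equation}

\begin{lemma}\label{lem:lower}
For every summary $W$ there are numbers $0\le\iota_i(W)\le C2^i$, $i\ge i_0$, such that for all $T$ and $i$,
\begin{equation}\label{eq:vantrees}
\mathcal R_T(W)\ge\frac{c\,2^{-2ip}}{1+T2^{-i(2p+2a+2)}\iota_i(W)}.
\end{equation}
If $W$ is discrete, then every set $\mathcal I$ of $n$ levels satisfies
\begin{equation}\label{eq:budget}
\sum_{i\in\mathcal I}\iota_i(W)\le C\,(n+\Ent(W)).
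\end{equation}
The constants do not depend on $W$.
\end{lemma}

\begin{proof}
Fix an operator $A$ satisfying Assumption~\ref{as:regularity}(ii). Let $X'$ be a copy of $X$ and let $\varepsilon\sim N(0,1)$, with $X,X',\varepsilon$ independent. Consider i.i.d.\ observations from
\begin{equation*}
Z=A(X+X'),\qquad U=\varepsilon-2\langle\beta,AX'\rangle,\qquad Y=\langle\beta,A(X-X')\rangle+\varepsilon.
\end{equation*}
Here $U$ is independent of $\xi$, and the model belongs to $\mathcal P$ whenever $\|\beta\|_p\le R$. Define
\begin{equation*}
\zeta_i=\big(2^{ia}\langle b_{ij},A(X-X')\rangle\big)_{j\le J_i},\qquad \iota_i(W)=\sup_{\theta\in\R^{J_i}}\E\big|\E[\zeta_i\,|\,\theta^\top\zeta_i,Z,W]\big|^2.
\end{equation*}
The vectors $\zeta_i$ are jointly independent of $Z$, because $X-X'$ is independent of $X+X'$. By \eqref{eq:link} and \eqref{eq:wavelet}, any finite stack of them has a nonsingular covariance matrix of norm at most $C$. In particular, $\iota_i(W)\le\E|\zeta_i|^2\le C2^i$.

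\emph{Proof of \eqref{eq:vantrees}.} Let $\beta=\sum_j\theta_jb_{ij}$ with $|\theta_j|\le d_i:=c2^{-i(p+1/2)}$. For small $c$, \eqref{eq:wavelet} gives $\|\beta\|_p\le R$. Now $Y=2^{-ia}\theta^\top\zeta_i+\varepsilon$, and the law of $(\zeta_i,Z,W)$ does not depend on $\theta$. Given $(Z,W)$, the density of $Y$ is a normal location mixture. It is positive and continuously differentiable in $\theta$, with score $2^{-ia}\E[\varepsilon\zeta_i|Y,Z,W]$.

Condition on the larger $\sigma$-field generated by $(\varepsilon,\theta^\top\zeta_i,Z,W)$ and use the independence of $\varepsilon$. Jensen's inequality shows that the Fisher information of one observation has trace at most $2^{-2ia}\iota_i(W)$.

Give the $\theta_j$ independent squared-cosine priors on $[-d_i,d_i]$, each with Fisher information $Cd_i^{-2}$. The van Trees inequality \citep{gill1995} bounds the Bayes risk for $\theta_j$ below by $(T\bar I_j+Cd_i^{-2})^{-1}$, where $\bar I_j$ is the prior mean of the $j$th diagonal entry of the information matrix. Summing over $j$ and applying the Cauchy--Schwarz inequality gives
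\begin{equation*}
\mathcal R_T(W)\ge\frac{J_i^2}{T2^{-2ia}\iota_i(W)+CJ_id_i^{-2}},
\end{equation*}
which implies \eqref{eq:vantrees}.

\emph{Proof of \eqref{eq:budget}.} Fix vectors $\theta_i\in\R^{J_i}$, $i\in\mathcal I$. Write $(\zeta_i)_{i\in\mathcal I}=\Sigma^{1/2}\gamma$, where $\|\Sigma\|\le C$ and $\gamma$ is standard normal and independent of $Z$. There is an orthogonal projection $\Pi$ of rank at most $n$ such that every $\theta_i^\top\zeta_i$ is a function of $\Pi\gamma$. Let $\mathcal G=\sigma(\Pi\gamma,Z)$ and $\gamma^\perp=\gamma-\Pi\gamma$. By Jensen's inequality,
\begin{equation*}
\sum_{i\in\mathcal I}\E\big|\E[\zeta_i|\theta_i^\top\zeta_i,Z,W]\big|^2\le C\,\E\big|\E[\gamma|\mathcal G,W]\big|^2\le C\Big(n+\E\big|\E[\gamma^\perp|\mathcal G,W]\big|^2\Big).
\end{equation*}
Given $\mathcal G$, the vector $\gamma^\perp$ is standard normal on the kernel of $\Pi$. If a standard normal vector $\gamma'$ has mean $m$ conditionally on an event $E$, then
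\begin{equation*}
e^{|m|^2/2}=\E e^{m^\top\gamma'}\ge\Pb(E)e^{|m|^2},
\end{equation*}
so $|m|^2\le2\log(1/\Pb(E))$. Apply this conditionally on $\mathcal G$ to each event $\{W=w\}$. It gives
\begin{equation*}
\E\big|\E[\gamma^\perp|\mathcal G,W]\big|^2\le2\Ent(W|\mathcal G)\le2\Ent(W).
\end{equation*}
Taking the supremum over the $\theta_i$ proves \eqref{eq:budget}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:frontier}]
\emph{Lower bounds.} Use \eqref{eq:vantrees} with $\iota_i\le C2^i$ and $2^i\asymp T^{1/(2p+2a+1)}$. This gives $\mathcal R_T(W)\ge cT^{-2p/(2p+2a+1)}$ for every summary, including $W=\xi$. If $\Ent(W)\le B$, then \eqref{eq:budget} with $n=1$ gives $\iota_i\le CB$. The choice $2^i\asymp(TB)^{1/(2p+2a+2)}$ yields the other term.

\emph{Upper bounds.} We record the signs of one block of coordinates, a standard device in distributed estimation. Put $B'=\min\{B,T^{1/(2p+2a+1)}\}$ and
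\begin{equation*}
\ell=\lceil B'/4\rceil,\qquad n=\big\lceil(TB')^{1/(2p+2a+2)}/\ell\big\rceil,\qquad J=n\ell\asymp(TB')^{1/(2p+2a+2)}.
\end{equation*}
Let $X=\sum_j\sqrt{\lambda_j}\gamma_j\phi_j$ be the Karhunen--Lo\`eve expansion on $S$, with decreasing eigenvalues. The covariance operator is injective and maps $L_2(S)$ boundedly into $H^{2a}(S)$, so $0<\lambda_j\le Cj^{-2a}$.

Split $\{1,\dots,J\}$ into $n$ blocks of length $\ell$. Select a block uniformly, according to the quantile bin of $\gamma_{J+1}$. Let $W$ record the selected block and the signs of the $\gamma_j$ in it. Since $n\le2\sqrt T$ and $B\ge\log T$, we have $\Ent(W)=\log n+\ell\log2\le B$ for large $T$.

Define $\Psi\in\R^J$ by $\Psi_j=\ell^{-1/2}\mathrm{sign}(\gamma_j)$ on the selected block and $\Psi_j=0$ elsewhere. Then $|\Psi|=1$, $\E\Psi=0$, and
\begin{equation*}
(Kb)_j=n^{-1}\ell^{-1/2}\sqrt{\lambda_j}\,\langle A^*b,\phi_j\rangle\,\E|\gamma_1|.
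\end{equation*}
By \eqref{eq:link}, $\|b\|_{-a}^2\le C\Var V\le C(n^2\ell\|Kb\|^2+J^{-2a}\|b\|^2)$. Apply \eqref{eq:interpolation} with $N=\epsilon J$ for a small fixed $\epsilon$, and absorb the term $C\epsilon^a\|b\|$. This gives
\begin{equation*}
\|b\|\le C\big(J^{a+1}\ell^{-1/2}\|Kb\|+J^{-p}\|b\|_p\big).
\end{equation*}
Since $J^{a+1}\ell^{-1/2}\asymp J^{-p}\sqrt T$, Lemma~\ref{lem:tikhonov} gives $\mathcal R_T(W)\le CJ^{-2p}$, which is the claimed order. Taking $B=T$ also gives the upper bound on $\mathcal R_T(\xi)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:optimal}]
The second claim follows from Theorem~\ref{thm:rounding}, because $2^{-k_T}\le T^{-2}$.

For the first claim, the logarithmic moment implies $\Ent(\lfloor W\rfloor)<\infty$. Therefore
\begin{equation*}
\Ent([W]_T)\le\Ent(\lfloor W\rfloor)+qk_T\log2=O(\log T).
\end{equation*}
Let $T_i=\lceil2^{i(2p+2a+2)}\rceil$. For large $n$, put $W'=[W]_{T_{2n}}$, so that $\Ent(W')\le Cn$. Apply \eqref{eq:budget} to the levels $n+1,\dots,2n$. At least one of these levels $i$ has $\iota_i(W')\le C$, where $C$ does not depend on $n$. Dyadic roundings are nested, so $[W]_{T_i}$ is a function of $W'$. By \eqref{eq:vantrees},
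\begin{equation*}
\mathcal R_{T_i}([W]_{T_i})\ge\mathcal R_{T_i}(W')\ge c2^{-2ip}\ge cT_i^{-\frac{2p}{2p+2a+2}}.
\end{equation*}
Since $i>n$ and $n$ is arbitrarily large, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:averages}]
After an affine transformation and the removal of redundant coordinates, $W$ is standard normal of dimension at most $q$. Let $\varrho(s)$ be the multiple correlation between $\xi(s)$ and $W$. If $\varrho(s)=1$, then $X(s)=\langle w,X\rangle$ for some $w\in L_2(S)$. As $f>0$, this forces $e^{\ii\omega s}=\int_Se^{\ii\omega u}w(u)\dx u$ for almost every $\omega$, which contradicts the Riemann--Lebesgue lemma. By continuity, $\sup_s\varrho(s)\le\bar\varrho$ for some $\bar\varrho\in(0,1)$.

Let $Lb=\E[\langle b,Z\rangle|W]$, and let $\Pi_n$ be the projection in $L_2(W)$ on polynomials of degree less than $n$. Its rank is at most $n^q$. By Mehler's formula, conditioning on $W$ maps the $j$th normalized Hermite polynomial of the standardized $\xi(s)$ to an element of the $j$th Hermite space of $W$ with norm $\varrho(s)^j$. Expanding $g(s,\cdot)$ and using Minkowski's inequality gives
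\begin{equation*}
\|(I-\Pi_n)Lb\|_{L_2(W)}\le\bar\varrho^{\,n}\int_S|b(s)|\big(\E g(s,\xi(s))^2\big)^{1/2}\dx s\le C\bar\varrho^{\,n}\|b\|.
\end{equation*}

Choose a level $i$ with $n^q<J_i\le Cn^q$. The span of $(b_{ij})_j$ contains a function $b$ with $\Pi_nLb=0$ and $\|b\|=c2^{-ip}$. For small $c$, \eqref{eq:wavelet} gives $\|b\|_p\le R$. Following \cite{chen2011}, consider the two models
\begin{equation*}
\beta=\pm b,\qquad Y=L\beta+\varepsilon,
\end{equation*}
where $\varepsilon\sim N(0,1)$ is independent of $(Z,\xi)$. In both, $U=Y-\langle\beta,Z\rangle$ satisfies $\E[U|W]=0$ and $\E U^4\le C_1$. The Kullback--Leibler divergence between the two samples is $2T\|Lb\|^2_{L_2(W)}\le CT\bar\varrho^{\,2n}$. It is at most one for a suitable $n\asymp\log T$. Le Cam's two-point inequality then bounds the minimax risk below by $c\|b\|^2\ge c(\log T)^{-2pq}$.
\end{proof}

\begin{thebibliography}{99}\small
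\bibitem[Babii(2020)]{babii2020} Babii, A. (2020). High-dimensional mixed-frequency IV regression. arXiv:2003.13478.
\bibitem[Babii and Florens(2017)]{babiiflorens} Babii, A. and J.-P. Florens (2017). Is completeness necessary? Estimation in nonidentified linear models. arXiv:1709.03473.
\bibitem[Barnes et~al.(2020)]{barnes2020} Barnes, L. P., Y. Han, and A. \"Ozg\"ur (2020). Lower bounds for learning distributions under communication constraints via Fisher information. \emph{Journal of Machine Learning Research} 21. arXiv:1902.02890.
\bibitem[Benatia et~al.(2017)]{benatia2017} Benatia, D., M. Carrasco, and J.-P. Florens (2017). Functional linear regression with functional response. \emph{Journal of Econometrics} 201.
\bibitem[Berthet et~al.(2020)]{berthet2020} Berthet, Q., M. Blondel, O. Teboul, M. Cuturi, J.-P. Vert, and F. Bach (2020). Learning with differentiable perturbed optimizers. \emph{Advances in Neural Information Processing Systems} 33.
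\bibitem[Chen and Reiss(2011)]{chen2011} Chen, X. and M. Reiss (2011). On rate optimality for ill-posed inverse problems in econometrics. \emph{Econometric Theory} 27.
\bibitem[Cheng and Yamamoto(2000)]{cheng2000} Cheng, J. and M. Yamamoto (2000). One new strategy for a priori choice of regularizing parameters in Tikhonov's regularization. \emph{Inverse Problems} 16.
\bibitem[Dyda(2004)]{dyda2004} Dyda, B. (2004). A fractional order Hardy inequality. \emph{Illinois Journal of Mathematics} 48.
\bibitem[Florens and Van Bellegem(2015)]{florens2015} Florens, J.-P. and S. Van Bellegem (2015). Instrumental variable estimation in functional linear models. \emph{Journal of Econometrics} 186.
\bibitem[Gill and Levit(1995)]{gill1995} Gill, R. D. and B. Y. Levit (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1.
\bibitem[Hadar and Shayevitz(2019)]{hadar2019} Hadar, U. and O. Shayevitz (2019). Distributed estimation of Gaussian correlations. \emph{IEEE Transactions on Information Theory} 65. arXiv:1805.12472.
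\bibitem[Hall and Horowitz(2005)]{hall2005} Hall, P. and J. L. Horowitz (2005). Nonparametric methods for inference in the presence of instrumental variables. \emph{Annals of Statistics} 33.
\bibitem[Harg\'e(2004)]{harge2004} Harg\'e, G. (2004). A convex/log-concave correlation inequality for Gaussian measure and an application to abstract Wiener spaces. \emph{Probability Theory and Related Fields} 130.
\bibitem[Hotz and Miller(1993)]{hotz1993} Hotz, V. J. and R. A. Miller (1993). Conditional choice probabilities and the estimation of dynamic models. \emph{Review of Economic Studies} 60.
\bibitem[Kim and Pollard(1990)]{kim1990} Kim, J. and D. Pollard (1990). Cube root asymptotics. \emph{Annals of Statistics} 18.
\bibitem[Meyer(1992)]{meyer1992} Meyer, Y. (1992). \emph{Wavelets and Operators}. Cambridge University Press.
\bibitem[Molchan(1999)]{molchan1999} Molchan, G. M. (1999). Maximum of a fractional Brownian motion: probabilities of small values. \emph{Communications in Mathematical Physics} 205.
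\bibitem[M\"onch(2026)]{monch2026} M\"onch, C. (2026). Local structure at the maximum and sharp persistence asymptotics of rough fractional Brownian motion. arXiv:2607.21374.
\bibitem[Pr\'ekopa(1973)]{prekopa1973} Pr\'ekopa, A. (1973). On logarithmic concave measures and functions. \emph{Acta Scientiarum Mathematicarum} 34.
\bibitem[Samorodnitsky and Shen(2013)]{samorodnitsky2013} Samorodnitsky, G. and Y. Shen (2013). Is the location of the supremum of a stationary process nearly uniformly distributed? \emph{Annals of Probability} 41.
\bibitem[Seo(2026)]{seo2026} Seo, W.-K. (2026). Identification-robust testing in endogenous functional linear regression with weak or irrelevant auxiliary variables. arXiv:2605.29972.
\bibitem[Seong and Seo(2021)]{seong2021} Seong, D. and W.-K. Seo (2021). Functional instrumental variable regression with an application to estimating the impact of immigration on native wages. arXiv:2110.12722.
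\bibitem[Tallis(1961)]{tallis1961} Tallis, G. M. (1961). The moment generating function of the truncated multi-normal distribution. \emph{Journal of the Royal Statistical Society, Series B} 23.
\bibitem[Zhu and Lafferty(2018)]{zhu2018} Zhu, Y. and J. Lafferty (2018). Distributed nonparametric regression under communication constraints. \emph{Proceedings of the 35th International Conference on Machine Learning}.
\end{thebibliography}

\end{document}
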